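# COMPLETE ASYMPTOTIC EXPANSIONS IN NON UNIFORM MODELS ON PERMUTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the exponential family on $S_n$ with sufficient statistic $\sum_i f(i/n,\pi(i)/n)$ and a fixed parameter $\theta$. Beyond $\log n!$, the log normalizing constant is known to have a term of order $n$ and, for $C^1$ functions $f$, a constant term. Here it is expanded in powers of $1/n$ with error $o(n^{1-s})$, whenever $f$ is $C^s$ apart from a possible break along the diagonal. If the pieces of $f$ are analytic, as for the foot rule, Spearman's rank correlation and the Hamming distance, the remainders obey a factorial bound, and a truncation of the series has error $O(e^{-cn})$. For Spearman's rank correlation the factorial bound is shown to be sharp, and the series diverges, for all $\theta$ outside a set of Hausdorff dimension zero.

## 1. Introduction

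Write $S_n$ for the permutations of $[n]=\{1,\dots,n\}$, and $\mathbb E$ for expectation under the uniform law on $S_n$. For a bounded measurable $f:[0,1]^2\to\mathbb R$ and $\theta\in\mathbb R$, set

$$W_f(\pi):=\sum_{i=1}^n f(i/n,\pi(i)/n),\qquad \mathbb Q_{n,f,\theta}(\pi):=e^{\theta W_f(\pi)-Z_n(f,\theta)},$$

where $Z_n(f,\theta)$ is the log normalizing constant. This family contains the Mallows models given by

(a) $f(x,y)=|x-y|$ (foot rule),

(b) $f(x,y)=(x-y)^2$, or equivalently $f(x,y)=xy$ (Spearman's rank correlation),

(c) $f(x,y)=1\{x\ne y\}$ (Hamming distance).

Evaluating the likelihood requires $e^{Z_n(f,\theta)}$, which is the permanent of an $n\times n$ matrix. This paper studies how accurately $Z_n(f,\theta)$ is described by a series in $1/n$.

### 1.1. The first two terms

Let $\mathcal U$ be the set of probability measures on $[0,1]^2$ with uniform marginals, $u$ the Lebesgue measure, and $D(\cdot\|\cdot)$ the Kullback–Leibler divergence. For continuous $f$, Mukherjee [M, Theorem 1.4] proved that

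$$Z_n(f,\theta)=\log n!+nF_0+o(n),\qquad F_0=\sup_{\mu\in\mathcal U}\{\theta\mu(f)-D(\mu\|u)\}.\tag{1.1}$$

He also proved that the empirical measure of the points $(i/n,\pi(i)/n)$ converges in probability to the maximizer $\mu_{f,\theta}$. For any bounded measurable $f$, the maximizer has a density

$$g(x,y)=e^{\theta f(x,y)+a(x)+b(y)}$$

with $a,b$ bounded, and $F_0=-\int_0^1(a+b)$; see [Cs] and [DLP, Section 2.1]. Versions of $a,b$ are chosen for which every row and column integral of $g$ equals $1$.

Pal [P] conjectured the refinement

$$Z_n(f,\theta)=\log n!+nF_0+F_1+o(1),\tag{1.2}$$

with $F_1$ expressed through a Fredholm determinant. Tripathi [T] proved the conjecture for $C^2$ costs, and Ottolini and Starr [OS] treated block constant costs. Duan, Lyu and Powell [DLP] proved it for $C^1$ costs, and for continuous costs when $F_0$ is replaced by a discrete analogue. They also proved a central limit theorem for linear statistics.

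There is a parallel literature on permanents of doubly stochastic matrices. McCullagh [Mc] gave a determinantal approximation with relative error $O(1/n)$. Anwar [A, Section 4], using a Gaussian representation of Divoux and Wang [DW], gave a diagram expansion through order $n^{-4}$ for dense regular $0$–$1$ matrices with a spectral gap. He also reports an expansion to any fixed order due to Pouly. In these results the coefficients are functions of the $n\times n$ matrix, and so depend on $n$.

### 1.2. Main results

Examples (a) and (c) are not smooth on the diagonal, which motivates the following definition.

**Definition 1.1.** An *order cell* of $[0,1]^p$ is a nonempty set obtained by prescribing one of the relations $<,=,>$ for each pair of coordinates. A function is *piecewise $C^s$* if on each order cell it agrees with a function in $C^s([0,1]^p)$. *Piecewise polynomials* are defined likewise. A function is *piecewise analytic* if on each order cell it agrees with a function that is real analytic near the closure of that cell.

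The square has three order cells, and (a), (b), (c) are all piecewise analytic. The first theorem gives one further term for each further derivative. Its case $s=1$ has the form (1.2).

**Theorem 1.2.** *Let $s\ge1$ be an integer, let $f$ be piecewise $C^s$, and fix $\theta\in\mathbb R$. There are real numbers $F_k(f,\theta)$, free of $n$, with $F_0$ as in (1.1), such that*

$$Z_n(f,\theta)=\log n!+\sum_{k=0}^sF_k(f,\theta)\,n^{1-k}+o(n^{1-s}).$$

The second theorem is the central result. It makes the error exponentially small, and it expands all cumulants of piecewise analytic linear statistics.

**Theorem 1.3.** *Let $f,h$ be real and piecewise analytic, and let $R>0$. There are constants $C,c>0$ and an open rectangle $U\subset\mathbb C$ containing $[-R,R]$ such that the following hold for all $\theta\in[-R,R]$, $n\ge1$ and $N\ge0$.*

*(a) Each $F_k(f,\cdot)$ extends holomorphically to $U$, where $|F_k|\le C^{k+1}k!$, and*

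$$\Big|\frac{Z_n(f,\theta)-\log n!}{n}-\sum_{k<N}\frac{F_k(f,\theta)}{n^k}\Big|\le\frac{C^{N+1}N!}{n^N}.\tag{1.3}$$

*Moreover,*

$$\Big|Z_n(f,\theta)-\log n!-\sum_{k<cn}F_k(f,\theta)\,n^{1-k}\Big|\le Ce^{-cn}.\tag{1.4}$$

*(b) For $m\ge1$, the $m$-th cumulant $\kappa_{m,n}$ of $W_h$ under $\mathbb Q_{n,f,\theta}$ satisfies*

$$\Big|\frac{\kappa_{m,n}}n-\sum_{k<N}\frac{F_{k,m}}{n^k}\Big|\le\frac{C^{m+N}m!\,N!}{n^N},\qquad F_{k,m}:=\partial_t^mF_k(\theta f+th,1)\big|_{t=0},$$

*and $F_{0,1}=\mu_{f,\theta}(h)$.*

The factorial in (1.3) cannot be removed, even for $f(x,y)=xy$. Let $B_m$ be the Bernoulli numbers, defined by $t/(e^t-1)=\sum_m B_mt^m/m!$.

**Theorem 1.4.** *Let $f(x,y)=xy$, and write $F_k(\theta)=F_k(f,\theta)$.*

*(a) For every even $m\ge4$,*

$$F_{2m-2}^{(m)}(0)=-\tfrac14(m-1)^2B_m^2B_{m-2}.$$

*(b) For all real $\theta$ outside a set of Hausdorff dimension zero,*

$$0<\limsup_{k\to\infty}\big(|F_k(\theta)|/k!\big)^{1/k}<\infty.$$

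*For such $\theta$, the series $\sum_kF_k(\theta)n^{-k}$ diverges for every $n$.*

**Remark 1.5.** The errors in Theorem 1.2 and (1.4) also have the best possible form in their classes. If $f(x,y)=\sum_{j\ge1}\delta_j\cos(2\pi jx)$ with $\delta_j\ge0$ summable, then

$$Z_n(f,\theta)-\log n!=\theta n\sum_{l\ge1}\delta_{ln}.$$

When $\sum j^s\delta_j<\infty$, the function $f$ is $C^s$ and $F_0=\dots=F_s=0$. Sparse choices of $(\delta_j)$ make $n^s\delta_n$ decay arbitrarily slowly along a subsequence. When $\delta_j=2^{-j}$, the function $f$ is analytic, all $F_k$ vanish, and the error is $\theta n/(2^n-1)$.

### 1.3. Outline

Section 2 proves Theorems 1.2 and 1.3. The first proof combines a diagram expansion with an Euler–Maclaurin analysis of matrix scaling. The second uses no diagrams. It joins Barvinok's zero-free region and interpolation method [B] with extrapolation from the points $1/n$, an idea taken from the polynomial method in random matrix theory [CGTH, CGH]. Section 3 proves Theorem 1.4. The appendix proves the diagram expansion.

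Throughout, $(n)_\ell=n(n-1)\cdots(n-\ell+1)$, $J$ is the all-ones matrix, $\|\cdot\|$ is the Euclidean operator norm, and $[z^m]$ extracts a coefficient.

## 2. Proofs of main results

### 2.1. Piecewise smooth functions

For a symmetric $2n\times2n$ matrix $\Sigma$, let $\langle\cdot\rangle_\Sigma$ be the linear functional on polynomials in $\xi_1,\dots,\xi_{2n}$ given by Wick's formula. Thus $\langle\xi_{i_1}\cdots\xi_{i_d}\rangle_\Sigma$ is the sum, over pairings of $[d]$, of the products of $\Sigma_{i_pi_q}$ over the pairs $\{p,q\}$. Put $V_0=1$ and, for $l\ge1$,

$$V_l:=\sum_{v=1}^{2l}\frac1{v!}\sum_{\substack{d_1,\dots,d_v\ge3\\ d_1+\dots+d_v=2(l+v)}}\ \prod_{p=1}^v\Big(\frac{(-1)^{d_p-1}}{d_p}\sum_{i=1}^{2n}\xi_i^{d_p}\Big).$$

The following tool is a version of the expansion in [A, Section 4]. The appendix derives it by the method of that paper.

**Theorem 2.1.** *Let $A$ be a real $n\times n$ matrix with zero row and column sums, $|A_{ij}|\le M/n$, and $\|A\|\le\rho<1$. Put*

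$$\Omega=\Omega(A):=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad\Gamma(z):=z\Omega(I+z\Omega)^{-1},$$

$$H_l(z):=n^l\det(I+z\Omega)^{-1/2}\langle V_l\rangle_{\Gamma(z)},\qquad P_k:=\sum_{m\ge0}[\epsilon^kz^m]\,\frac{\sum_l\epsilon^lH_l(z)}{\prod_{0\le j<m}(1-j\epsilon)}.$$

*There is $C=C(M,\rho)$ such that for all $N\ge0$,*

$$\Big|\frac{\operatorname{per}(J+nA)}{n!}-\sum_{k<N}\frac{P_k}{n^k}\Big|\le\frac{C^{N+1}N!}{n^N}.$$

To obtain Theorem 1.2, the scaling factors and the $P_k$ must themselves be expanded, without losing derivatives. Fix $s\ge1$.

**Definition 2.2.** A sequence of arrays $X=X_n:[n]^p\to\mathbb C$, defined for large $n$, is *regular* if

$$X(\mathbf i)=\sum_{k=0}^sn^{-k}x_k(\mathbf i/n)+o(n^{-s})$$

uniformly in $\mathbf i$, with $x_k$ piecewise $C^{s-k}$. Sequences of numbers are the case $p=0$. An array with indices in $[2n]$ is regular if each of its blocks is. If $X$ depends on a parameter $z$ in a compact set, the error must be uniform in $z$, and the pieces of $x_k$ must depend continuously on $z$ in the $C^{s-k}$ norm.

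**Lemma 2.3.** *(a) Regularity is preserved by sums, entrywise products and exponentials, insertion of a dummy index, identification of two indices, and averaging over an index. Averaging integrates the leading coefficient.*

*(b) Let $X$ be a regular $2n\times2n$ matrix and $\Omega=X/n$. Suppose $\|\Omega\|\le\rho<1/r$ for large $n$. Then $(I+z\Omega)^{-1}X$ and $\log\det(I+z\Omega)$ are regular with parameter $|z|\le r$.*

*Proof.* (a) For exponentials, expand $e^{X-x_0}$ to order $s$. The only other operation needing an argument is averaging. For $\phi\in C^q[0,1]$ and $0\le i\le j\le n$, the Euler–Maclaurin formula gives

$$\frac1n\sum_{i<t\le j}\phi(t/n)=\int_{i/n}^{j/n}\phi+\sum_{l=1}^q\frac{(-1)^lB_l}{l!\,n^l}\Big[\phi^{(l-1)}\Big]_{i/n}^{j/n}+O\big(n^{-q}\omega(1/n)\big),$$

where $\omega$ is the modulus of continuity of $\phi^{(q)}$. For $q\ge1$ the remainder has this form because the periodic Bernoulli function has mean zero. For $q=0$ it is the usual Riemann sum estimate.

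Fix the order cell of the indices that are not summed. The average of $x_k$ splits into finitely many sums of the above kind, with $q=s-k$, and finitely many single terms carrying a factor $1/n$. The endpoints are $0$, $1$, or the remaining coordinates. Every resulting coefficient of $n^{-k-l}$ is therefore $C^{s-k-l}$ in those coordinates.

(b) Let $x$ be the leading coefficient of $X$, a $2\times2$ matrix of kernels, and let $*$ denote composition of kernels. The step kernels of $X$ converge to $x$ in $L^2$, so $x$ has operator norm at most $\rho$. Hence $|x^{*j}|\le C\rho^{j-2}$ pointwise for $j\ge2$, and

$$y:=\sum_{j\ge1}(-z)^{j-1}x^{*j}$$

converges uniformly. It satisfies

$$y=x-z\,x*y=x-z\,x*x+z^2\,x*y*x.$$

Each $x^{*j}$ is piecewise $C^s$. The map $K\mapsto x*K*x$ is bounded from bounded kernels to $C^0([0,1]^2)$, and from $C^j([0,1]^2)$ to $C^{j+1}([0,1]^2)$ for $j<s$. To see this, split both integrals at the diagonal and differentiate once: the boundary terms and the differentiated integrands are $C^j$. Substituting the last identity into itself $s+1$ times shows that $y$ is piecewise $C^s$, continuously in $z$.

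Let $Y=(y(i/n,j/n))$ and $E=X-(I+z\Omega)Y$. By (a), $E$ is regular with leading coefficient zero, so its entries are $O(1/n)$. The matrix $T(z)=(I+z\Omega)^{-1}X$ satisfies $T=Y+E-zTE/n$. Hence

$$T=(Y+E)\sum_{j\ge0}(-zE/n)^j.$$

Each term is regular, and the terms with $j>s$ contribute $O(n^{-s-1})$ to each entry. So $T$ is regular. The same follows for

$$\log\det(I+z\Omega)=z\int_0^1n^{-1}\operatorname{tr}T(tz)\,dt.\qquad\square$$

**Lemma 2.4.** *If $f$ is piecewise $C^s$, then $a,b\in C^s[0,1]$. For large $n$ there is a regular vector $\gamma\in\mathbb R^{2n}$, with entries $O(1/n)$, such that*

$$G_{ij}:=g(i/n,j/n)\,e^{\gamma_i+\gamma_{n+j}}$$

*has all row and column sums equal to $n$.*

*Proof.* In the identity $e^{-a(x)}=\int_0^1e^{\theta f(x,y)+b(y)}dy$, split the integral at $y=x$. This shows that $a$ is continuous, and that $b\in C^j$ implies $a\in C^{j+1}$ for $j<s$. The same holds with $a$ and $b$ exchanged. So $a,b\in C^s$, and $g$ is piecewise $C^s$.

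The kernel $g-\inf g$ is nonnegative with marginals $1-\inf g$. Its compression to functions of mean zero is $g-1$, so by the Schur test $g-1$ has operator norm at most $1-\inf g<1$. Let $\Omega_0=\Omega(A_0)$, where $(A_0)_{ij}=(g(i/n,j/n)-1)/n$. Then $\limsup\|\Omega_0\|<1$. By Lemma 2.3, $(I+\Omega_0)^{-1}$ preserves regular vectors and is uniformly bounded on $\ell^\infty$.

For arbitrary $\gamma$, let $e(\gamma)\in\mathbb R^{2n}$ list the row averages and then the column averages of $G-J$. Its two halves have the same mean, and $e(0)=O(1/n)$. For $\|\gamma\|_\infty=O(1/n)$, the Jacobian of $e$ is

$$I+\Omega_0+\mathcal J+O(1/n)$$

in the $\ell^\infty$ operator norm, where $\mathcal J=\Omega(J/n)$.

For a vector $e$ whose halves have common mean $\bar e$, put

$$Le:=(I+\Omega_0)^{-1}e-\tfrac12\bar e\,\mathbf 1.$$

The row and column sums of $A_0$ are $O(1/n)$. So both halves of $(I+\Omega_0)^{-1}e$ have mean $\bar e+O(\|e\|_\infty/n)$, which gives

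$$(I+\Omega_0+\mathcal J)Le=e+O(\|e\|_\infty/n).$$

Start from $\gamma^{(0)}=0$ and iterate $\gamma^{(l+1)}=\gamma^{(l)}-Le(\gamma^{(l)})$. By induction, for large $n$ the iterates remain $O(1/n)$ and $\|e(\gamma^{(l)})\|_\infty\le(C/n)^{l+1}$. They converge to a zero $\gamma$ of $e$, with $\gamma-\gamma^{(s)}=O(n^{-s-1})$. Since $\gamma^{(s)}$ is regular by Lemma 2.3, so is $\gamma$. $\square$

*Proof of Theorem 1.2.* With $G$ and $\gamma$ as in Lemma 2.4,

$$\frac{Z_n(f,\theta)-\log n!}n=-\frac1n\sum_{i=1}^n\big(a(i/n)+b(i/n)+\gamma_i+\gamma_{n+i}\big)+\frac1n\log\frac{\operatorname{per}G}{n!}.\tag{2.1}$$

The first term is regular with limit $F_0$.

The matrix $A=(G-J)/n$ has zero row and column sums, and the Schur test gives $\|A\|\le1-\min G_{ij}$. So Theorem 2.1 applies with $M,\rho$ free of $n$. Fix $1<r<1/\rho$. The quantity $n^l\langle V_l\rangle_{\Gamma(z)}$ is a fixed linear combination of averages, over $v$ indices, of products of $l+v$ entries of $n\Gamma(z)$. By Lemma 2.3, each $H_l(z)$ is regular with parameter $|z|\le r$.

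The coefficient of $\epsilon^i$ in $\prod_{j<m}(1-j\epsilon)^{-1}$ is at most $(m+1)^{2i}$. By Cauchy's formula, $P_k$ is therefore obtained from $H_0,\dots,H_k$ by a linear functional that is free of $n$ and continuous for the supremum norm on $|z|=r$. Hence each $P_k$ is regular.

Theorem 2.1 with $N=s+1$ now shows that $\operatorname{per}G/n!$ is regular. Its limit is positive, because $P_0=\det(I-A^\top A)^{-1/2}\ge1$. So its logarithm is regular, and (2.1) gives the result. $\square$

### 2.2. Piecewise analytic functions

Two published results will be used.

* [B, Theorem 1.2] Let $0\le\eta<1$. If a complex square matrix has $|1-\Re z_{ij}|\le\eta$ and $|\Im z_{ij}|\le(1-\eta)\sin(\pi/4-\arctan\eta)$ for all $i,j$, then its permanent is nonzero.
* (Bernstein–Walsh–Siciak theorem [S]) If $\phi$ is real analytic near a closed interval or triangle, there are $C<\infty$, $r>1$ and polynomials $p_d$ of degree at most $d$ with $|\phi-p_d|\le Cr^{-d}$ on that set.

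Applying the first to $z_{ij}=e^{w_{ij}-M}$ gives, for each $M$, a number $\delta(M)>0$ free of $n$ such that

$$|w_{ij}|\le M,\ \ |\Im w_{ij}|\le\delta(M)\ \text{ for all }i,j\quad\Longrightarrow\quad\operatorname{per}(e^{w_{ij}})\ne0.\tag{2.2}$$

Three lemmas are also needed. The first extends the familiar polynomial formulas for moments of rank statistics, such as those in [DKS].

**Lemma 2.5.** *Let $w_1,\dots,w_k$ be piecewise polynomials on $[0,1]^2$ of degrees at most $d_1,\dots,d_k$. Then $n^{d_1+\dots+d_k}\,\mathbb E\prod_lW_{w_l}$ agrees with a polynomial in $n$ for all $n\ge k$.*

*Proof.* By linearity, take each $w_l$ to be a monomial of degree $d_l$ times the indicator of a cell. Expand the product, and group the terms by the partition $\alpha$ of $[k]$ that records which summation indices coincide.

If $\alpha$ has $\ell$ blocks, its contribution is $R_\alpha(n)/(n)_\ell$. Here $R_\alpha(n)$ is the sum of a fixed monomial over $(i_1,\dots,i_\ell,j_1,\dots,j_\ell)\in[n]^{2\ell}$, with the $i$'s distinct, the $j$'s distinct, and prescribed comparisons between each $i_t$ and $j_t$.

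Splitting by the relative order of all the indices writes $R_\alpha(n)$ in terms of sums of monomials over $1\le t_1<\dots<t_p\le n$. By induction on $p$, such sums are polynomials in $n$ for all integers $n\ge0$. The range of summation of $R_\alpha$ is empty for $n=0,\dots,\ell-1$, so $(n)_\ell$ divides $R_\alpha$. $\square$

The second lemma is a variant of the interpolation inequality of [CGH]. A small exponential loss is harmless here, and it allows a short direct proof.

**Lemma 2.6.** *For every $\eta>0$ there is $c>0$ such that, for all $q\ge1$ and all complex polynomials $p$ of degree less than $q$,*

$$\sup_{|\epsilon|\le c/q}|p(\epsilon)|\le2q\,e^{\eta q}\sup_{n\ge q}|p(1/n)|.$$

*Proof.* Choose $L>1$ with $(1-1/L)^{-1}\le e^{\eta/2}$, and then $c$ with $\pi\sqrt{Lc}\le\eta/2$. For $j\in[q]$ put $n_j=\lceil Lq^3/j^2\rceil\ge q$ and $y_j=Lq^3/n_j$. Then $j^2-j/L\le y_j\le j^2$, and so

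$$|y_j-y_k|\ge(1-1/L)\,|j^2-k^2|.$$

Let $y=Lq^3\epsilon$, so that $|y|\le Lcq^2$. The Lagrange basis polynomials for the nodes $1/n_j$ satisfy

$$\prod_{k\ne j}\frac{|y-y_k|}{|y_j-y_k|}\le e^{\eta q/2}\prod_{k\ne j}\frac{k^2}{|j^2-k^2|}\ \prod_{k\ge1}\Big(1+\frac{|y|}{k^2}\Big).$$

The first product on the right equals $2(q!)^2/((q-j)!(q+j)!)\le2$. The second is at most $e^{\pi\sqrt{|y|}}\le e^{\eta q/2}$, by the product formula for $\sinh$. Summing over $j$ completes the proof. $\square$

**Lemma 2.7.** *Let $C_0,\beta,c>0$ and $n\ge1$. For $m\ge0$, let $\phi_m$ be holomorphic near the disc $|\epsilon|\le c/(m+1)$ and bounded by $C_0e^{-\beta m}$ on it. Let $|x_m|\le C_0e^{-\beta m}$, with $x_m=\phi_m(1/n)$ whenever $m+1\le cn$. Put $\Phi_k=\sum_m[\epsilon^k]\phi_m$. Then, with $C=C(C_0,\beta,c)$,*

$$|\Phi_k|\le C^{k+1}k!,\qquad\Big|\sum_mx_m-\sum_{k<N}\Phi_kn^{-k}\Big|\le C^{N+1}N!\,n^{-N}.$$

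*Proof.* Cauchy's inequality gives $|[\epsilon^k]\phi_m|\le C_0e^{-\beta m}((m+1)/c)^k$. With $t=(m+1)/(cn)$,

$$\Big|x_m-\sum_{k<N}n^{-k}[\epsilon^k]\phi_m\Big|\le(N+1)C_0e^{-\beta m}t^N.$$

For $t\le1$ this is the Schwarz lemma applied to the Taylor remainder. For $t>1$ it is the triangle inequality. Sum both estimates over $m$, using $(m+1)^N\le N!\,(2/\beta)^Ne^{\beta(m+1)/2}$. $\square$

*Proof of Theorem 1.3.* The proof writes $(Z_n-\log n!)/n$ as a geometrically convergent series whose $m$-th term, for $n\ge m$, is a polynomial in $1/n$ of degree at most $m+1$.

Apply the approximation theorem on each of the three cells and take successive differences. This gives $f=\sum_{d\ge1}f_d$ and $h=\sum_{d\ge1}h_d$, where $f_d,h_d$ are real piecewise polynomials of degree at most $d$, with supremum norms $O(r^{-d})$ for some $r>1$. For $|\zeta|<r$ and complex $\theta,t$, define

$$w=w_{\zeta,\theta,t}:=\sum_{d\ge1}\zeta^d(\theta f_d+th_d).$$

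This is holomorphic in the parameters for the supremum norm, and real valued on the compact set $[0,1]\times[-R,R]\times\{0\}$. Let $M$ be strictly larger than the maximum of $\|w\|_\infty$ on that set. Choose open rectangles $V\supset[0,1]$ and $U\supset[-R,R]$, and an open disc $\Delta$ about $0$, such that $|w|\le M$ and $|\Im w|\le\delta(M)$ on $V\times U\times\Delta$.

By (2.2), on this convex set there is a holomorphic branch

$$\Lambda_n(\zeta,\theta,t):=\frac1n\log\mathbb Ee^{W_w}$$

vanishing at $\zeta=0$. It is real for real parameters, and $\Re\Lambda_n\le M$.

Let $\psi$ map the unit disc conformally onto $V$ with $\psi(0)=0$, and put $z_0=\psi^{-1}(1)$. Write $\Lambda_n(\psi(z),\theta,t)=\sum_{m\ge1}\lambda_{m,n}z^m$. Carathéodory's coefficient inequality gives

$$|\lambda_{m,n}|\le2M,\qquad\Lambda_n(1,\theta,t)=\sum_{m\ge1}\lambda_{m,n}z_0^m.\tag{2.3}$$

Call a power series $\sum_mc_m\zeta^m$ *admissible* if, for each $m$, the quantity $n^mc_m$ agrees for $n\ge m$ with a polynomial in $(n,\theta,t)$. The coefficient of $\zeta^m$ in $\mathbb Ee^{W_w}$ involves products of at most $m$ statistics whose degrees total at most $m$. So this series is admissible by Lemma 2.5.

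Admissibility is preserved by products, hence by taking the logarithm of a series with constant term $1$. It is also preserved by the substitution $\zeta=\psi(z)$. Thus $n^{m+1}\lambda_{m,n}$ is a polynomial in $(n,\theta,t)$ for $n\ge m$. By (2.3) its degree in $n$ is at most $m+1$. Therefore

$$\lambda_{m,n}=p_m(1/n)\quad(n\ge m),\qquad\deg p_m\le m+1,$$

where the coefficients of $p_m$ are polynomials in $(\theta,t)$.

Define $\eta>0$ by $|z_0|=e^{-3\eta}$. Lemma 2.6 with $q=m+2$, together with (2.3), gives $C_0$ and $c_0\in(0,1]$ such that

$$|z_0^mp_m(\epsilon)|\le C_0e^{-\eta m}\qquad\text{for }|\epsilon|\le c_0/(m+1).$$

Apply Lemma 2.7 with $\phi_m=z_0^mp_m$ and $x_m=z_0^m\lambda_{m,n}$. The functions $\Phi_k(\theta,t)=\sum_mz_0^m[\epsilon^k]p_m$ are free of $n$. They are holomorphic on $U\times\Delta$ by uniform convergence, and there

$$|\Phi_k|\le C^{k+1}k!,\qquad\Big|\Lambda_n(1,\theta,t)-\sum_{k<N}\Phi_k(\theta,t)n^{-k}\Big|\le C^{N+1}N!\,n^{-N}.\tag{2.4}$$

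For real parameters, uniqueness of asymptotic expansions identifies $\Phi_k(\theta,t)$ with $F_k(\theta f+th,1)$.

(a) Setting $t=0$ gives the holomorphic extension and (1.3). Choose $c$ with $2Cc\le e^{-2}$ and take $N=\lceil cn\rceil$. For $n\ge1/c$, the right side of (1.3) is at most $Ce^{-2cn}$. Multiplying by $n$ and enlarging $C$ gives (1.4) for all $n$.

(b) One has $\kappa_{m,n}/n=\partial_t^m\Lambda_n(1,\theta,0)$, so the estimate follows from (2.4) and Cauchy's inequality in $t$. The variational formula gives

$$\Phi_0(\theta,t)\ge\Phi_0(\theta,0)+t\mu_{f,\theta}(h)$$

for real $t$ of either sign. Since $\Phi_0$ is differentiable, $F_{0,1}=\mu_{f,\theta}(h)$. $\square$

## 3. An example: Spearman's rank correlation

In this section $f(x,y)=xy$. Since

$$Z_n\big(-(x-y)^2,\theta\big)=Z_n(xy,2\theta)-2\theta\sum_{i=1}^n i^2/n^2,$$

the two forms of the model have the same coefficients for $k\ge3$, after rescaling $\theta$.

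### 3.1. The coefficients for small θ

By Lemma 2.5, the $m$-th cumulant of $\sum_ii\pi(i)$ under the uniform law is a polynomial $k_m(n)$ for $n\ge m$. Theorem 1.3(b), with $h=f$ and $\theta=0$, gives

$$n^{-2m-1}k_m(n)=\sum_kF_k^{(m)}(0)\,n^{-k}.\tag{3.1}$$

So $F_{2m-2}^{(m)}(0)$ is the coefficient of $n^3$ in $k_m$. For instance, the classical moments [DKS] give

$$k_4(n)=-\frac{n^3(n+1)^3(n-1)(19n^2+5n-36)}{86400}.$$

Its $n^3$ coefficient is $-1/2400=-\frac94B_4^2B_2$, in agreement with Theorem 1.4(a).

*Proof of Theorem 1.4(a).* For $x,y\in\mathbb R^n$ put $X_k=n^{-1}\sum_ix_i^k$ and $Y_k=n^{-1}\sum_iy_i^k$. For a partition $\sigma$ of $[m]$, let $|\sigma|$ be its number of blocks and $X_\sigma=\prod_{S\in\sigma}X_{|S|}$. Define $Y_\sigma$ likewise, and let $\nu$ be the Möbius function of the partition lattice. For $n\ge m$, Möbius inversion gives

$$\mathbb E\Big(\sum_ix_iy_{\pi(i)}\Big)^m=\sum_{\sigma,\tau}X_\sigma Y_\tau\,n^{|\sigma|+|\tau|}\sum_{\alpha\le\sigma\wedge\tau}\frac{\nu(\alpha,\sigma)\nu(\alpha,\tau)}{(n)_{|\alpha|}}.\tag{3.2}$$

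Regard $n,X_k,Y_k$ as independent variables, and let $K_m$ be the cumulant formed from these moments. Its coefficients are rational functions of $n$, which will be expanded at $n=0$. If $|\alpha|=\ell$ and $\hat1$ is the one-block partition, then

$$\nu(\alpha,\hat1)=(-1)^{\ell-1}(\ell-1)!,\qquad\frac{\nu(\alpha,\hat1)}{(n)_\ell}=\frac{q_{\ell-1}}n,\qquad q_k:=\prod_{j=1}^k(1-n/j)^{-1}.$$

*Step 1: orders of vanishing.* The coefficient of the $(\sigma,\tau)$ term in (3.2) is always $O(n^{|\sigma|})$. It is $O(n^{|\sigma|+1})$ unless $\sigma$ consists of singletons. This is clear for $|\tau|\ge2$. For $\tau=\hat1$, the coefficient of $n^{|\sigma|}$ is $\sum_{\alpha\le\sigma}\nu(\alpha,\sigma)=0$.

Thus a monomial with $d$ factors from the $X$'s has coefficient $O(n^d)$, and $O(n^{d+1})$ if these factors are not all $X_1$. The same holds for the $Y$'s. Both properties pass to products, hence to $K_m$.

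For $m\ge4$, it follows that monomials of $K_m$ with three or more factors from either family have coefficient $O(n^4)$. All monomials other than $X_mY_m$ have coefficient $O(n^3)$.

*Step 2: the coefficient of $X_mY_m$.* This coefficient is the same in $K_m$ as in (3.2). With $v=1-e^t$, its exponential generating function in $m$ is

$$\Psi(t)=-n\sum_{\ell\ge1}q_{\ell-1}v^\ell/\ell.$$

Using $dv/dt=-(1-v)$ and $q_k-q_{k-1}=nq_k/k$,

$$\Psi'=n+n^2\sum_{k\ge1}\frac{q_kv^k}k,\qquad\Psi''=-n^2-n^3\sum_{k\ge1}\frac{q_kv^{k-1}}k=-n^2-n^3\frac t{e^t-1}+O(n^4).$$

So for $m\ge4$ the coefficient is $-B_{m-2}n^3+O(n^4)$. Together with Step 1, this gives $K_m=n^3K^*+O(n^4)$, where $K^*$ has degree at most two in each family.

*Step 3: translation invariance.* Let $\mathcal E$ be the linear map

$$\xi_1^i\xi_2^j\eta_1^k\eta_2^l\mapsto X_iX_jY_kY_l,\qquad X_0=Y_0=1.$$

It is injective on polynomials that are symmetric in $(\xi_1,\xi_2)$ and in $(\eta_1,\eta_2)$. Hence $K^*=\mathcal EP$ for a unique such $P$, homogeneous of degree $m$ in each pair.

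Adding a constant $c$ to all the $x_i$ leaves cumulants of order $m\ge2$ unchanged. For each integer $n\ge m$, the possible values of $(X_k,Y_k)_{k\le m}$ fill a set with nonempty interior. So $K_m$ is invariant, identically in its variables, under $X_k\mapsto\sum_j\binom kjc^{k-j}X_j$.

It follows that $P$ is invariant under a common shift of $\xi_1,\xi_2$, and likewise of $\eta_1,\eta_2$. Thus $P$ is a multiple of $(\xi_1-\xi_2)^m(\eta_1-\eta_2)^m$. For even $m$, Step 2 determines the multiple:

$$K^*=-\tfrac14B_{m-2}\ \mathcal E(\xi_1-\xi_2)^m\ \mathcal E(\eta_1-\eta_2)^m.$$

*Step 4: specialization.* Take $x_i=y_i=i$. Then $X_k=Y_k$ is a polynomial in $n$, and at $n=0$ one has $\sum_kX_kt^k/k!=te^t/(e^t-1)$. So at $n=0$,

$$\mathcal Ee^{t(\xi_1-\xi_2)}=\frac{t^2e^t}{(e^t-1)^2}=\sum_m(1-m)B_m\frac{t^m}{m!}.$$

The coefficient of $n^3$ in $k_m$ is therefore $-\frac14(m-1)^2B_m^2B_{m-2}$, and (3.1) completes the proof. $\square$

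### 3.2. Divergence of the series

*Proof of Theorem 1.4(b).* The upper bound is part of Theorem 1.3(a). For the lower bound, recall that $|B_j|\ge2\,j!\,(2\pi)^{-j}$ for even $j\ge2$. With $m\ge4$ even and $k=2m-2$, part (a) gives

$$|F_k^{(m)}(0)|/m!\ge m!\,(m-2)!\,(2\pi)^{-3m}\ge k!\,2^{-k}(2\pi)^{-3m}.$$

By Cauchy's inequality, for each small $\delta>0$ there is $c_\delta>0$ with

$$\max_{|\theta|=\delta}|F_k(\theta)|\ge c_\delta^k\,k!,\qquad k=6,10,14,\dots\tag{3.3}$$

Put $u_k=k^{-1}\log(|F_k|/k!)$, and let $E$ be the Borel set of real $\theta$ at which $u_k(\theta)\to-\infty$. Suppose that $E$ has positive Hausdorff dimension. By Frostman's lemma it carries a compactly supported probability measure of finite logarithmic energy. Egorov's theorem then gives a compact $K\subset E\setminus\{0\}$, of positive capacity, on which $u_k\to-\infty$ uniformly.

Take $R$ with $K\subset[-R,R]$, and $U$ as in Theorem 1.3. The $u_k$ are subharmonic and uniformly bounded above on $U$. The harmonic measure of $K$ in the connected open set $U\setminus K$ is positive, so it is bounded below on a small circle about $0$. By the two constants theorem [R, Section 4.3], $u_k\to-\infty$ uniformly on that circle. This contradicts (3.3). $\square$

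The argument leaves open whether the series diverges for every $\theta\ne0$.

## 4. Appendix: Proof of Theorem 2.1

The formal identity and the diagram count below follow [A, Section 4]. The Gaussian representation appears in [DW], and bounds of the type (4.2) appear in [HN].

Fix $1<r<1/\rho$. Let $r_m$ be the sum of the permanents of all $m\times m$ submatrices of $A$, with $r_0=1$. Expanding the permanent gives

$$\frac{\operatorname{per}(J+nA)}{n!}=\sum_{m\ge0}x_m,\qquad x_m:=\frac{n^mr_m}{(n)_m}\quad(m\le n),$$

and $x_m:=0$ for $m>n$. It suffices to verify the hypotheses of Lemma 2.7.

*A formal identity.* By Wick's formula, $\sum_mr_mz^m=\langle\prod_i(1+\xi_i)\rangle_{z\Omega}$. Since $\Omega\mathbf 1=0$, this functional annihilates multiples of $\sum_i\xi_i$. So the linear term can be deleted from the exponent in $\prod_i(1+\xi_i)=\exp\sum_i\log(1+\xi_i)$.

The quadratic term is removed by the identity of formal power series in $z$

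$$\big\langle e^{-\frac12\sum_i\xi_i^2}\,V\big\rangle_{z\Sigma}=\det(I+z\Sigma)^{-1/2}\langle V\rangle_{z\Sigma(I+z\Sigma)^{-1}}.$$

For polynomial $V$ and positive definite $\Sigma$, this follows by completing the square in a Gaussian integral and expanding as $z\downarrow0$. Each coefficient is polynomial in $\Sigma$ and involves only finitely many terms of $V$. So the identity holds for all symmetric $\Sigma$ and all power series $V$. Monomials of odd degree contribute zero, and grouping the others gives

$$\sum_mr_mz^m=\sum_{l\ge0}n^{-l}H_l(z),\qquad H_l(z)=O(z^l).\tag{4.1}$$

*Bounds on the diagrams.* For $j\ge2$, the entries of $\Omega^j$ are at most $M^2\rho^{j-2}/n$ in absolute value. Also $\operatorname{tr}\Omega=0$. Hence for $|z|\le r$ the entries of $\Gamma(z)$ are $O(1/n)$ and $\log\det(I+z\Omega)=O(1)$.

In $V_l$, fix $v$ and put $d=l+v\le3l$. There are at most $4^d$ sequences $(d_p)$, $(2n)^v$ choices of indices, and at most $2^dd!$ pairings. Since $d!/v!\le2^dl!$, it follows that $|H_l(z)|\le C^{l+1}l!$ for $|z|\le r$.

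Define

$$\phi_m(\epsilon):=\prod_{0\le j<m}(1-j\epsilon)^{-1}\sum_{l\le m}\epsilon^l[z^m]H_l.$$

Then $P_k=\sum_m[\epsilon^k]\phi_m$, and (4.1) gives $x_m=\phi_m(1/n)$ for $m\le n$. If $c$ is small enough and $|\epsilon|\le c/(m+1)$, then

$$|\phi_m(\epsilon)|\le e^{2cm}\cdot2Cr^{-m}\le2Cr^{-m/2}.$$

*Large $m$.* Write $A=\sum_l\sigma_lu_lv_l^\top$ in singular value form, with $\sigma_l>0$. All the $u_l,v_l$ are orthogonal to $\mathbf 1$. For independent standard complex Gaussians $\zeta_l$, put

$$X=\sum_l\sqrt{\sigma_l}\,\zeta_lu_l,\qquad Y=\sum_l\sqrt{\sigma_l}\,\zeta_lv_l,\qquad Q=\sum_l\sigma_l|\zeta_l|^2.$$

Let $e_m$ be the elementary symmetric polynomial and $\mathbf E$ the Gaussian expectation. Wick's formula gives $r_m=\mathbf E\,e_m(X)\overline{e_m(Y)}$.

Since $\sum_iX_i=0$ and $\sum_i|X_i|^2=Q$, the arithmetic–geometric mean inequality gives $\prod_i|1+zX_i|^2\le(1+|z|^2Q/n)^n$. Cauchy's inequality, optimized over $|z|$, yields for $m\le n$

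$$|e_m(X)|^2\le\frac{n^n}{m^m(n-m)^{n-m}}\Big(\frac Qn\Big)^m\le(n+1)\binom nm\Big(\frac Qn\Big)^m.\tag{4.2}$$

The same bound holds for $Y$. As $\sum_l\sigma_l\le M\sqrt n$,

$$|x_m|\le(n+1)\frac{\mathbf EQ^m}{m!}\le(n+1)r^{-m}\prod_l(1-r\sigma_l)^{-1}\le(n+1)r^{-m}e^{C\sqrt n}.$$

For $m+1>cn$ this is $O(r^{-m/2})$, with a constant depending only on $M$ and $\rho$. All the hypotheses of Lemma 2.7 hold, and the theorem follows. $\square$
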